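\documentclass[12pt,reqno]{amsart}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}
\newtheorem{algorithm}{Algorithm}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\conv}{\operatorname{conv}}

\begin{document}

\title[Exact rate of a modified PRP-type method]
{The price of sufficient descent: the exact rate of a modified Polak-Ribi\`ere-Polyak type method for vector optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\small\noindent{\bf Abstract.}
The modified Polak-Ribi\`ere-Polyak type method of Bai, Chen and Liu has a parameter $\mu>2$ that guarantees sufficient descent with constant $c=1-\gamma$, where $\gamma=2/\mu$. We determine what this guarantee costs in speed when the line search is exact. On a strongly convex quadratic, every run that does not stop after one step converges Q-linearly, and its factor $r$ solves
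\[
(1+r)(1+\gamma r)=\kappa(1-r)(1-\gamma r),
\]
where $\kappa$ is the ratio of the extreme eigenvalues present in the initial gradient. A matching dimension-free bound holds at every iteration. So the method needs $\Theta(\sqrt\kappa+c\kappa)$ iterations per digit, and for large $\kappa$ it beats the worst case of steepest descent by the factor $(\mu+2)/(\mu-2)$. For nonquadratic vector problems with an arbitrary ordering cone, at a regular limit where the objectives have sufficiently close curvatures, convergence is either superlinear or obeys the same equation with $\kappa$ a ratio of two eigenvalues of the reduced Hessian.

\noindent{\bf Keywords.} Vector optimization; Conjugate gradient direction; Sufficient descent; Convergence rate; Akaike's theorem}

\section{Introduction}

We begin with the minimization of one smooth function $f:\R^n\to\R$. A nonlinear conjugate gradient method takes the steps
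\begin{equation}
x^{k+1}=x^k+\alpha_kd^k,\qquad d^0=-g^0,\qquad d^k=-g^k+\beta_kd^{k-1},
\end{equation}
where $g^k=\nabla f(x^k)$. Suppose that $f$ is a strongly convex quadratic with condition number $\kappa$ and that the line search is exact. Two choices of $\beta_k$ then have classical worst-case factors:
\begin{align*}
&\text{steepest descent:} &&\beta_k=0, &&(\kappa-1)/(\kappa+1);\\
&\text{Fletcher-Reeves (FR) \cite{FR}:} &&\beta_k=\|g^k\|^2/\|g^{k-1}\|^2, &&(\sqrt\kappa-1)/(\sqrt\kappa+1).
\end{align*}
Many later methods shrink $\beta_k$ to secure descent or global convergence. This destroys conjugacy, and with it the usual proof of the second factor.

Shrinking is especially common for the vector optimization problem
\begin{equation}\label{vop}
\text{minimize}_K\quad F(x),\qquad x\in\R^n,
\end{equation}
where $F:\R^n\to\R^m$ and the ordering cone $K\subset\R^m$ is closed, convex and pointed, with interior points. Here $-\nabla f(x)$ is replaced by the steepest descent direction $v(x)$ of \cite{DS}, and $\ip{\nabla f(x)}{d}$ by a function $h(x,d)$; both are recalled in Section 2. Lucambio P\'erez and Prudente \cite{LP} introduced conjugate gradient methods for \eqref{vop} and proved convergence for fixed fractions of the FR parameter. They recently treated the full parameter as well \cite{LP2}. Bai, Chen and Liu \cite{BCL} proposed the modified Polak-Ribi\`ere-Polyak (MPRP) parameter
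\begin{equation}\label{mprp}
\beta_k=\frac{-h(x^k,v^k)\big(|h(x^{k-1},v^k)|+h(x^{k-1},v^k)\big)}
{\mu\max\big\{|h(x^k,d^{k-1})h(x^{k-1},v^k)|,\ -h(x^{k-1},v^{k-1})|h(x^{k-1},v^k)|\big\}},
\end{equation}
where $v^k=v(x^k)$ and $\mu>2$. For any stepsizes it gives $h(x^k,d^k)\le c\,h(x^k,v^k)$, with
\begin{equation}
\gamma:=2/\mu,\qquad c:=1-\gamma .
\end{equation}
Their convergence theorems hold for every $\mu>2$, and the descent constant improves as $\mu$ grows. Their experiments, however, use the small value $\mu=2.4$. This suggests a question: \emph{how fast is the method as a function of $\mu$, and how much of the conjugate gradient acceleration is lost for a given $c$?}

Earlier results do not answer it. The theorems of \cite{BCL,LP,LP2}, like the scalar theorem of Gilbert and Nocedal \cite{GN} for parameters dominated by FR, conclude that $\liminf\|v^k\|=0$. Linear upper bounds are known for related multiobjective methods \cite{CTY,NM}, but they are not exact rates. For general smooth strongly convex scalar functions, Das Gupta, Freund, Sun and Taylor \cite{DFST} bound FR and PRP as perturbations of steepest descent, so their bounds show no acceleration. Unrestarted conjugate gradients can converge only linearly once the standard start is lost \cite{CW,Pow}. For FR momentum with a fixed stepsize, Wang and Ye \cite{WY} obtain a Chebyshev-type bound as long as the gradients remain linearly independent. The closest precedent is Akaike's theorem \cite{Aka} that steepest descent on a quadratic approaches a zigzag between the extreme eigenspaces. It has been extended to other gradient methods \cite{PWZ}, and its analogue for restarted conjugate gradients \cite{For} has now been settled \cite{CST}. Those iterations carry no memory from one cycle to the next.

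We answer the question for exact line searches. Let $r(\kappa)\in[0,1)$ be the solution of
\begin{equation}\label{rate}
(1+r)(1+\gamma r)=\kappa(1-r)(1-\gamma r).
\end{equation}
The values $\gamma=0$ and $\gamma=1$ give the two classical factors above.
\begin{enumerate}[(i)]
\item At a regular limit where the curvatures of the objectives are close enough, the ratio $\|v^{k+1}\|/\|v^k\|$ converges. Its limit is $0$ or $r(\lambda_+/\lambda_-)$, where $\lambda_-<\lambda_+$ are eigenvalues of the reduced Hessian (Theorem \ref{main}). So only finitely many rates can occur, whereas the rates of steepest descent fill an interval.
\item For quadratics with a common Hessian, started near a regular critical point (anywhere, if $m=1$), $\lambda_\pm$ are the extreme eigenvalues present in $v^0$. A bound with the same rate holds at every iteration, with constants independent of $\mu$ and of the dimension (Theorem \ref{quad}).
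\end{enumerate}
For $\mu=2.4$ and $\kappa=100$ the factor is $0.879$, against $0.980$ for steepest descent. To our knowledge both results are new already for $m=1$, where the regularity and curvature conditions hold automatically.

Section 2 fixes the notation and assumptions. Section 3 states the method and reduces it to a damped FR recursion. Section 4 finds the asymptotic rate by means of a Lyapunov function. Section 5 treats quadratics by means of a resolvent identity, and Section 6 concludes.

\section{Preliminaries}

Let $K^*$ be the positive polar cone of $K$, let $C$ be a compact set with $K^*=\operatorname{cone}(\conv C)$, and let $e\in\operatorname{int}K$. We write $F_w=\ip{w}{F}$. The following assumptions are in force throughout.

\begin{assumption}\label{a1}
$\ip{w}{e}=1$ for all $w\in C$, so that $\conv C=\{w\in K^*:\ip we=1\}$.
\end{assumption}

\begin{assumption}\label{a2}
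$F$ has locally Lipschitz second derivatives, and there are $0<\ell\le L$ with $\ell I\preceq\nabla^2F_w(x)\preceq LI$ for all $x\in\R^n$ and $w\in C$.
\end{assumption}

Assumption \ref{a1} is a normalization available for every $K$. For $K=\R^m_+$ it holds with the canonical basis and $e=(1,\dots,1)^\top$. Define
\[
h(x,d)=\max_{w\in C}\ip{\nabla F_w(x)}{d},\qquad
v(x)=\arg\min_d\Big\{h(x,d)+\tfrac12\|d\|^2\Big\},\qquad g(x)=-v(x).
\]
A point $x$ is $K$-Pareto critical exactly when $v(x)=0$.

\begin{lemma}[\cite{DS}]\label{lds}
The vector $g(x)$ is the element of least norm in $\{\nabla F_w(x):w\in\conv C\}$, and $h(x,v(x))=-\|v(x)\|^2$. In particular, for all $d$,
\begin{equation}\label{gh}
\min_{w\in C}\ip{\nabla F_w(x)}{d}\le\ip{g(x)}{d}\le h(x,d).
\end{equation}
\end{lemma}

We call a critical point $x^*$ \emph{regular} if $JF(x^*)$ has rank $m-1$ and $\nabla F_{w^*}(x^*)=0$ for some $w^*\in\operatorname{int}K^*$ with $\ip{w^*}{e}=1$. Let $V=\ker JF(x^*)$ and let $P$ be the orthogonal projector onto $V$. The \emph{reduced Hessian} is
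\[
A=P\,\nabla^2F_{w^*}(x^*)\big|_V .
\]
The \emph{curvature mismatch} is the least $\eta\ge0$ such that
\begin{equation}\label{eta}
\ip{\xi}{\nabla^2F_w(x^*)\xi}\le(1+\eta)\ip{\xi}{A\xi}\qquad\text{for all }\xi\in V,\ w\in C.
\end{equation}
If $m=1$, the minimizer is regular, $V=\R^n$ and $\eta=0$.

\begin{lemma}\label{llin}
Let $x^*$ be regular, and let $P(x)$ be the orthogonal projector onto $(JF(x)^\top e^\perp)^\perp$. Near $x^*$ we have $g(x)=P(x)\nabla F_{w^*}(x)$, the map $g$ has a Lipschitz Jacobian, and
\[
Jg(x^*)=P\,\nabla^2F_{w^*}(x^*),\qquad \|(I-P)g(x)\|=O(\|x-x^*\|\,\|g(x)\|).
\]
\end{lemma}

\begin{proof}
The kernel of $JF(x^*)^\top$ is $\R w^*$, and $\R^m=e^\perp\oplus\R w^*$. Hence $P(x^*)=P$. Moreover, near $x^*$ the map $JF(x)^\top$ is injective on $e^\perp$, so $P(x)$ has a Lipschitz derivative. The element of least norm in $JF(x)^\top(w^*+e^\perp)$ is $P(x)\nabla F_{w^*}(x)$. It is attained at a unique weight, which is continuous in $x$ and equals $w^*$ at $x^*$. Near $x^*$ this weight lies in $\conv C$, which proves the formula for $g$. The last two claims follow from $\nabla F_{w^*}(x^*)=0$ and $(I-P)g(x)=(P(x)-P)g(x)$.
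\end{proof}

\begin{lemma}\label{lr}
For $\kappa\ge1$, equation \eqref{rate} has a unique root in $[0,1)$. It increases with $\kappa$ and equals
\[
r(\kappa)=\frac{2q}{1+\gamma+\sqrt{(1+\gamma)^2-4\gamma q^2}},\qquad q=\frac{\kappa-1}{\kappa+1}.
\]
Moreover,
\begin{equation}\label{rb}
\frac{\sqrt\kappa+c\kappa}{6}\le\frac1{1-r(\kappa)}\le\sqrt\kappa+c\kappa,
\qquad \lim_{\kappa\to\infty}\frac{\log r(\kappa)}{\log q}=\frac{\mu+2}{\mu-2}.
\end{equation}
\end{lemma}

\begin{proof}
The quotient $(1+r)(1+\gamma r)/((1-r)(1-\gamma r))$ increases from $1$ to $\infty$ on $[0,1)$, and \eqref{rate} is equivalent to $\gamma qr^2-(1+\gamma)r+q=0$. Put $s=1-r$. Then $1\le\kappa s(1-\gamma r)\le4$ and $\max\{c,s\}\le1-\gamma r\le c+s$. Therefore $s^{-2}\le c\kappa s^{-1}+\kappa$ and $s^{-1}\ge\max\{\sqrt\kappa/2,\,c\kappa/4\}$, which give the two bounds. Finally, $\kappa s\to2(1+\gamma)/(1-\gamma)$ and $\kappa(1-q)\to2$.
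\end{proof}

\begin{lemma}[Poincar\'e; see {\cite[Chapter 8]{Ela}}]\label{lpo}
Let the scalars $y_k$ satisfy $y_{k+2}=b_ky_{k+1}-b_k'y_k$, where $b_k\to b$ and $b'_k\to b'$. Suppose that the roots of $X^2-bX+b'$ have distinct moduli. Then either $y_k=0$ for all large $k$, or $y_{k+1}/y_k$ converges to one of the roots.
\end{lemma}

\section{The MPRP method with exact line search and its properties}

We write
\[
g^k=g(x^k),\qquad a_k=\|g^k\|,\qquad p^k=d^k/a_k^2,\qquad t_k=\alpha_ka_k^2,
\]
so that $x^{k+1}=x^k+t_kp^k$. Cancelling $|h(x^{k-1},v^k)|$ in \eqref{mprp} gives
\begin{equation}\label{gk}
\beta_k=\gamma_k\frac{a_k^2}{a_{k-1}^2},\qquad
\gamma_k=\begin{cases}\gamma/\max\{1,|h(x^k,p^{k-1})|\},&\text{if }h(x^{k-1},v^k)\ge0,\\ 0,&\text{if }h(x^{k-1},v^k)<0.\end{cases}
\end{equation}
When $h(x^{k-1},v^k)=0$, formula \eqref{mprp} reads $0/0$, and \eqref{gk} assigns it its limit from the positive side.

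The exact line search has two natural vector versions. If $h(x^k,d^k)<0$, let $\alpha_k^v$ be the first positive zero of $\alpha\mapsto\ip{v(x^k+\alpha d^k)}{d^k}$, and let $\alpha_k^h$ be the zero of the strictly increasing function $\alpha\mapsto h(x^k+\alpha d^k,d^k)$. By \eqref{gh} and Assumption \ref{a2}, both exist and $0<\alpha_k^h\le\alpha_k^v$. For $m=1$ they coincide.

\begin{algorithm}\label{alg}
{\bf [MPRP method of \cite{BCL} with exact line search]}
\begin{enumerate}
\item[Step 1.] Take $x^0\in\R^n$, $\mu>2$ and $0<\rho<1/2$. Put $k=0$.
\item[Step 2.] Stop if $v^k=0$. Otherwise put $d^0=v^0$ if $k=0$, and $d^k=v^k+\beta_kd^{k-1}$ with $\beta_k$ from \eqref{gk} if $k\ge1$.
\item[Step 3.] Put $\alpha_k=\alpha_k^v$ if this value satisfies
\begin{equation}\label{dec}
F(x^k+\alpha_kd^k)\preceq_KF(x^k)+\rho\alpha_kh(x^k,d^k)e,
\end{equation}
and $\alpha_k=\alpha_k^h$ otherwise.
\item[Step 4.] Put $x^{k+1}=x^k+\alpha_kd^k$, increase $k$ by one and go to Step 2.
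\end{enumerate}
\end{algorithm}

\begin{remark}
\begin{enumerate}[(i)]
\item For $m=1$ the case $0/0$ occurs after every exact steepest descent step. Assigning it the value $0$ would therefore reduce the method to steepest descent. On the quadratics of Section 5 our convention is used only at $k=1$.
\item We study \eqref{mprp}, which defines the algorithm of \cite{BCL}. For $m=1$ it differs from the scalar formula displayed in \cite[Remark 3.1]{BCL}.
\item The line search matters. Let $m=1$ and let $F$ be quadratic with Hessian $\prec I$. Along $d^k=v^k$ the Armijo rule of \cite{BCL} gives $\alpha_k\le1$, so $\ip{g^{k+1}}{g^k}>0$ and $\beta_{k+1}=0$. With that rule the method never leaves the steepest descent direction.
\end{enumerate}
\end{remark}

By \eqref{gk} and the sublinearity of $h(x,\cdot)$,
\begin{equation}\label{prec}
p^k=\gamma_kp^{k-1}-g^k/a_k^2,\qquad h_k:=h(x^k,p^k)\le-1+\gamma_kh(x^k,p^{k-1})\le-c,
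\end{equation}
where $\gamma_0=0$ and $p^{-1}=0$. This is the sufficient descent property of \cite{BCL}, and it shows that the algorithm is well defined. By \eqref{gh}, both stepsizes give
\begin{equation}\label{signs}
\ip{g^{k+1}}{p^k}\le0\le h(x^{k+1},p^k).
\end{equation}

We first need crude estimates. They follow by a standard argument with the merit function of \cite{TFY}.

\begin{proposition}\label{pcrude}
Every step of Algorithm \ref{alg} is a standard Wolfe step with decrease parameter $\rho_0=\min\{\rho,\ell/(2L)\}$. There are $M\ge1$ and $\vartheta\in(0,1)$, depending only on $\ell,L,\mu,\rho$, such that
\[
a_k\le M\vartheta^{k-j}a_j\quad(j\le k),\qquad c\le a_k\|p^k\|\le M,\qquad M^{-1}\le\alpha_k\le M .
\]
The iterates reach or converge to a critical point $x^*$, and $\|x^k-x^*\|\le Ma_k$.
\end{proposition}

\begin{proof}
By \eqref{signs}, the Wolfe curvature condition holds and $|h_k|\le Lt_k\|p^k\|^2$. If $\alpha_k=\alpha_k^h$, strong convexity at $x^{k+1}$ gives
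\[
F_w(x^k)-F_w(x^{k+1})\ge\tfrac\ell2t_k^2\|p^k\|^2\ge\tfrac{\ell}{2L}t_k|h_k|\qquad(w\in C).
\]
So \eqref{dec} always holds with $\rho_0$ in place of $\rho$. Strong convexity at $x^k$, applied to a weight attaining $h_k$, then gives $\ell t_k\|p^k\|^2\le2|h_k|$.

Let $u(x)=\sup_y\min_{w\in C}\{F_w(x)-F_w(y)\}$. Assumption \ref{a2} and Lemma \ref{lds} give
\[
\frac{\|v(x)\|^2}{2L}\le u(x)\le\frac{\|v(x)\|^2}{2\ell},
\]
and the decrease just proved gives $u(x^{k+1})\le u(x^k)-\rho_0c\,\alpha_ka_k^2$. Hence $a_k\le\sqrt{L/\ell}\,a_j$ for $j\le k$. By \eqref{gh} and \eqref{prec},
\[
c\le|h_k|\le a_k\|p^k\|\le\sum_{j\le k}\gamma^{k-j}a_k/a_j\le\sqrt{L/\ell}\,/c .
\]
The two bounds on $t_k\|p^k\|^2$ now bound $\alpha_k$ from above and below. Therefore $u(x^k)$ contracts by a fixed factor at every step, which gives the estimate for $a_k$. Summing $\|x^{j+1}-x^j\|=\alpha_ja_j^2\|p^j\|$ over $j\ge k$ gives the last claim.
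\end{proof}

For the rest of this section and in Section 4, the sequence is infinite and $x^*$ is regular. We extend $A$ to $\R^n$ by letting it act as the identity on $V^\perp$. The constants in $O(\cdot)$ do not depend on $k$.

\begin{proposition}\label{plocal}
Suppose that $3\eta\le(1-2\rho)c$. Then $(I-P)g^k=O(a_k^2)$, and for all large $k$:
\begin{enumerate}
\item[\rm(P1)] $\ip{g^{k+1}}{p^k}=0$ and $\ip{g^k}{p^k}=-1$;
\item[\rm(P2)] $g^{k+1}=g^k+t_kAp^k+O(a_k^2)$;
\item[\rm(P3)] $\gamma_{k+1}\in\{0,\gamma\}$, and $\gamma_{k+1}=\gamma$ whenever $\ip{g^k}{g^{k+1}}\le0$ or $\gamma_k=0$.
\end{enumerate}
\end{proposition}

\begin{proof}
Lemma \ref{llin} and Proposition \ref{pcrude} give $(I-P)g^k=O(a_k^2)$. By \eqref{prec}, $(I-P)p^k=O(1)$, whereas $\|p^k\|$ is of order $1/a_k$. Let $0\le t=O(a_k^2)$, and put $\tau=t\ip{p^k}{Ap^k}$ and $b_k=-\ip{g^k}{p^k}$. Lemma \ref{llin} gives $g(x^k+tp^k)=g^k+tAp^k+O(a_k^2)$, which proves (P2). This expansion and \eqref{eta} give, uniformly in $w\in C$,
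\begin{align}
\ip{g(x^k+tp^k)}{p^k}&=-b_k+\tau+O(a_k),\label{e1}\\
h(x^k+tp^k,p^k)&\le h_k+(1+\eta)\tau+O(a_k),\label{e2}\\
F_w(x^k+tp^k)-F_w(x^k)&\le t\big(h_k+\tfrac12(1+\eta)\tau+O(a_k)\big).\label{e3}
\end{align}
Since $b_k$ is bounded, \eqref{e1} shows that the stepsize $\alpha_k^v$ has $\tau=b_k+O(a_k)$. The stepsize actually taken therefore has $\tau\le b_k+O(a_k)$.

Put $s_k=h(x^{k+1},p^k)-\ip{g^{k+1}}{p^k}$. From \eqref{prec} and \eqref{signs},
\[
1\le b_k\le1+\gamma s_{k-1},\qquad h_k\le-b_k+\gamma s_{k-1}\le-b_k(1-\gamma s_{k-1}).
\]
Subtracting \eqref{e1} from \eqref{e2} yields $s_k\le\gamma(1+\eta)s_{k-1}+\eta+O(a_k)$. As $\eta\le c/3$,
\[
\limsup_k s_k\le\bar s:=\frac{\eta}{c-\gamma\eta}\le\frac12 .
\]
By \eqref{e3}, $\alpha_k^v$ satisfies \eqref{dec} for all large $k$ provided that $2(1-\rho)(1-\gamma\bar s)-(1+\eta)>0$. After multiplication by $c-\gamma\eta>0$, the left side becomes
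\[
2(1-\rho)(c-2\gamma\eta)-(1+\eta)(c-\gamma\eta)\ge(1-2\rho)c-(1+2\gamma)\eta>0 .
\]
So eventually $\alpha_k=\alpha^v_k$, and (P1) follows with \eqref{prec}. Eventually also $0\le h(x^{k+1},p^k)\le s_k<1$, so $\gamma_{k+1}\in\{0,\gamma\}$. Finally, $h(x^k,v^{k+1})\ge-\ip{g^k}{g^{k+1}}$ by \eqref{gh}, and this inner product vanishes by (P1) when $\gamma_k=0$. This proves (P3).
\end{proof}

\section{The exact asymptotic rate of the MPRP method}

Write $\|\xi\|_A^2=\ip\xi{A\xi}$ and $E_k=\ip{g^k}{A^{-1}g^k}$, and define
\begin{equation}\label{defs}
T_k=\sqrt{\frac{E_{k+1}}{t_k}},\quad N_k=\frac{a_{k+1}^2}{t_k},\quad z_k=-\frac{\ip{g^k}{g^{k+1}}}{t_k},\quad W_k=1-\gamma_{k+1}+\frac{z_k}{N_k}.
\end{equation}
By Proposition \ref{pcrude}, the sequences $T_k$, $N_k$, $z_k$ are bounded, both $T_k^2$ and $N_k$ are comparable to $(a_{k+1}/a_k)^2$, and $W_k=O(a_k/a_{k+1})$. The next lemma describes their evolution.

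\begin{lemma}\label{lkey}
Under {\rm(P1)} and {\rm(P2)},
\begin{align}
E_k/t_k&=1+T_k^2+O(a_k),\label{k0}\\
z_{k+1}&=\gamma_{k+1}W_kN_k+O(a_k),\label{k1}\\
T_{k+1}^2&=W_k^2T_k^2+D_k+O(a_k),\label{k2}
\end{align}
where $D_k=E_{k+1}\big\|p^{k+1}+W_kp^k+A^{-1}g^{k+1}/E_{k+1}\big\|_A^2\ge0$.
\end{lemma}

\begin{proof}
The inner product of (P2) with $p^k$ gives $t_k\|p^k\|_A^2=1+O(a_k)$. Expanding $E_{k+1}$ by (P2) then gives $E_{k+1}=E_k-t_k+O(a_k^3)$, which is \eqref{k0}.

By \eqref{prec} and (P1), $\ip{p^{k+1}}{g^k}=-\gamma_{k+1}+z_k/N_k$, so that $\ip{p^{k+1}}{g^{k+1}-g^k}=-W_k$. Multiply by $N_k$ and use (P2):
\begin{equation}\label{conj}
a_{k+1}^2\ip{p^{k+1}}{Ap^k}=-W_kN_k+O(a_{k+1}).
\end{equation}
Since $g^{k+1}=a_{k+1}^2(\gamma_{k+1}p^k-p^{k+1})$, properties (P1) and (P2) give
\[
z_{k+1}=-\frac{\gamma_{k+1}a_{k+1}^2}{t_{k+1}}\ip{p^k}{g^{k+2}-g^{k+1}}=-\gamma_{k+1}a_{k+1}^2\ip{p^k}{Ap^{k+1}}+O(a_k).
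\]
With \eqref{conj} this proves \eqref{k1}. Finally, expand $D_k$ and use (P1):
\[
D_k=\big(E_{k+1}\|p^{k+1}\|_A^2-1\big)+2W_kE_{k+1}\ip{p^{k+1}}{Ap^k}+W_k^2E_{k+1}\|p^k\|_A^2 .
\]
By \eqref{k0}, \eqref{conj} and $W_k=O(a_k/a_{k+1})$, the three terms are $T_{k+1}^2$, $-2W_k^2T_k^2$ and $W_k^2T_k^2$, each up to $O(a_k)$.
\end{proof}

For steepest descent on a quadratic we have $W_k=1$, and \eqref{k2} reduces to the known monotonicity of the one-step rate \cite{PWZ}. With memory, $W_k$ can be less than $1$. The proof below shows that in the product $T_k^{1-\gamma}z_k^\gamma$ any loss in $T_k$ is repaid by $z_k$.

\begin{theorem}\label{main}
Let Algorithm \ref{alg} generate an infinite sequence whose limit $x^*$ is regular and satisfies $3\eta\le(1-2\rho)c$. Then either $\|v^{k+1}\|/\|v^k\|\to0$, or there are eigenvalues $\lambda_-<\lambda_+$ of the reduced Hessian such that, with $r=r(\lambda_+/\lambda_-)$,
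\begin{equation}\label{lims}
\frac{\|v^{k+1}\|}{\|v^k\|}\to r,\qquad \beta_k\to\gamma r^2,\qquad\alpha_k\to\frac{2(1+\gamma r^2)}{\lambda_-+\lambda_+},\qquad\frac{\|\Pi_\pm v^k\|^2}{\|v^k\|^2}\to\frac{1\pm\gamma r}2 .
\end{equation}
Here $\Pi_\pm$ is the orthogonal projector onto the eigenspace of $\lambda_\pm$. In both cases $\lim_k\|v^{k+1}\|/\|v^k\|\le r(\kappa)$, where $\kappa$ is the condition number of the reduced Hessian on $V$.
\end{theorem}

\begin{proof}
Suppose that $a_{k+1}/a_k\not\to0$, that is, $T_k\not\to0$. Define the bounded sequence
\[
\Lambda_k=T_k^{\,c}\,\max\{z_k,0\}^{\gamma}.
\]

\emph{Step 1: $\limsup_k\Lambda_k>0$.}
Let $z_k^-=\max\{-z_k,0\}$. By \eqref{k1}, $z_{k+1}^-\le\gamma z_k^-+O(a_k)$, so $z_k^-\to0$. Take an infinite set of indices on which $T_k$, and hence $N_k$, is bounded away from zero. On this set $W_k\ge c-o(1)$, so by \eqref{k2} the numbers $T_{k+1}$ are eventually bounded away from zero too. If $\gamma_{k+1}=0$, then $\gamma_{k+2}=\gamma$ by (P3), and we replace $k$ by $k+1$. We may thus assume that $\gamma_{k+1}=\gamma$ on the set. Then \eqref{k1} and \eqref{k2} keep both $z_{k+1}$ and $T_{k+1}$ above a positive constant for its large elements $k$.

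\emph{Step 2: $\Lambda_k$ increases up to summable errors.}
Fix $\delta>0$ with $2\delta<\limsup_k\Lambda_k$. Let $k$ be large and suppose that $\Lambda_k\ge\delta$. Then $T_k$, $N_k$, $z_k$ and $\omega_k:=z_k/(\gamma N_k)$ lie in a compact subset of $(0,\infty)$ independent of $k$. By (P3), $\gamma_{k+1}=\gamma$. Hence $W_k=c+\gamma\omega_k$, and \eqref{k1} reads $z_{k+1}=z_kW_k/\omega_k+O(a_k)$. With \eqref{k2} we obtain
\begin{equation}\label{lyap}
\log\frac{\Lambda_{k+1}}{\Lambda_k}=\log\frac{1-\gamma+\gamma\omega_k}{\omega_k^\gamma}+\frac c2\log\Big(1+\frac{D_k}{W_k^2T_k^2}\Big)+O(a_k).
\end{equation}
The second term on the right is nonnegative. So is the first, by the weighted arithmetic-geometric mean inequality, and it vanishes only for $\omega_k=1$.

Recall that $\sum a_k<\infty$. Starting from a sufficiently large index with $\Lambda_k\ge2\delta$, induction shows that $\Lambda_k\ge\delta$ from then on. As $\Lambda_k$ is bounded, both nonnegative terms in \eqref{lyap} are summable. Therefore $\omega_k\to1$, $W_k\to1$ and $D_k\to0$. It follows that $T_{k+1}/T_k$, $z_{k+1}/z_k$ and $N_{k+1}/N_k$ all tend to $1$.

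\emph{Step 3: identification of the limits.}
Put $r_k=a_{k+1}/a_k$ and $y^k=g^k/a_k$. By \eqref{defs} and \eqref{k0},
\[
r_k^2=\frac{E_{k+1}}{E_k}\cdot\frac{N_k/T_k^2}{N_{k-1}/T_{k-1}^2}=\frac{T_k^2}{1+T_k^2}+o(1),\qquad\alpha_k=\frac{r_k^2}{N_k}.
\]
So $(r_k,\alpha_k)$ eventually stays in a compact subset of $(0,1)\times(0,\infty)$, and its increments tend to zero. Also $t_{k+1}/t_k=r_k^2+o(1)$ and $t_{k+1}/E_{k+1}=1-r_k^2+o(1)$. Apply $t_{k+1}A$ to the vector in the definition of $D_k$. Since $D_k\to0$, property (P2) gives
\[
(g^{k+2}-g^{k+1})+r_k^2(g^{k+1}-g^k)+(1-r_k^2)g^{k+1}=o(a_k).
\]
The left side is $g^{k+2}-r_k^2g^k$, so $y^{k+2}-y^k\to0$. Next, \eqref{prec} and (P2) give
\begin{equation}\label{three}
g^{k+2}-g^{k+1}=\gamma\frac{t_{k+1}}{t_k}(g^{k+1}-g^k)-\alpha_{k+1}Ag^{k+1}+O(a_k^2),
\end{equation}
and by definition $\ip{y^k}{y^{k+1}}=-\gamma\omega_kr_k$.

Let $(r,\alpha,y,y')$ be a cluster point of $(r_k,\alpha_k,y^k,y^{k+1})$. Then $y$ and $y'$ are unit vectors in $V$ with $\ip y{y'}=-\gamma r$. Passing to the limit in \eqref{three} at the indices $k$ and $k+1$ gives
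\[
\big((1+\gamma r^2)I-\alpha A\big)y'=(1+\gamma)r\,y,\qquad\big((1+\gamma r^2)I-\alpha A\big)y=(1+\gamma)r\,y'.
\]
Hence the nonzero vectors $y+y'$ and $y-y'$ are eigenvectors of $A$ in $V$. Their eigenvalues $\lambda_-$ and $\lambda_+$ satisfy
\begin{equation}\label{eig}
\alpha\lambda_-=(1-r)(1-\gamma r),\qquad\alpha\lambda_+=(1+r)(1+\gamma r).
\end{equation}
Thus $r=r(\lambda_+/\lambda_-)$ and $\alpha=2(1+\gamma r^2)/(\lambda_-+\lambda_+)$. In particular, $(r_k,\alpha_k)$ has finitely many cluster points. Its increments tend to zero, so it converges, and \eqref{eig} then determines $\lambda_\pm$. Finally, $\beta_{k+1}=\gamma r_k^2$, and $\Pi_\pm y=(y\mp y')/2$ has squared norm $(1\pm\gamma r)/2$. This proves \eqref{lims}. The last assertion follows from the monotonicity of $r(\cdot)$.
\end{proof}

\begin{remark}
\begin{enumerate}[(i)]
\item By \eqref{lims}, the method becomes a heavy-ball iteration \cite{Pol} with momentum $\beta=\gamma r^2$ and stepsize $2(1+\beta)/(\lambda_-+\lambda_+)$, although it uses no spectral information. As $\mu\downarrow2$ these tend to Polyak's optimal parameters for $[\lambda_-,\lambda_+]$.
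\item In Akaike's theorem the limiting weights of the two eigenspaces depend on the starting point. Here the first term of \eqref{lyap}, which has no counterpart for $\gamma=0$, selects one pair of weights.
\item For $m=1$ all our proofs also apply with $\gamma_k=\gamma$ for every $k\ge1$. They therefore give the exact rate of the scaled FR method $\beta_k=\gamma\beta_k^{FR}$ with exact line search.
\end{enumerate}
\end{remark}

\section{Sharp bounds for quadratic problems}

In this section
\begin{equation}\label{qp}
F(x)=\tfrac12\ip x{Hx}\,e+Bx+F(0),\qquad H\succ0 .
\end{equation}
For $K=\R^m_+$ these are the quadratic problems with a common Hessian. Put $V=(B^\top e^\perp)^\perp$, let $P$ be the orthogonal projector onto $V$, and put $A=PH|_V$. This agrees with Section 2 at every regular critical point, and $\eta=0$ there. We assume that
\begin{equation}\label{inV}
v^k\in V\quad\text{for all }k.
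\end{equation}
For $m=1$ this holds from every starting point. For general $m$ it holds from every $x^0$ near a regular critical point, because $P(x)\equiv P$ in Lemma \ref{llin} and $\|x^k-x^0\|=O(a_0)$ by Proposition \ref{pcrude}.

Let $\lambda_1<\dots<\lambda_\nu$ be the eigenvalues of $A$ whose eigenspaces are not orthogonal to $g^0\ne0$, and put $\kappa=\lambda_\nu/\lambda_1$.

\begin{proposition}\label{pq}
Assume \eqref{qp} and \eqref{inV}. If $\nu=1$, the algorithm stops at $x^1$. If $\nu\ge2$, it never stops, {\rm(P1)} and {\rm(P2)} hold for all $k\ge0$ without error terms, $z_0=0$, and $\gamma_k=\gamma$ and $z_k>0$ for all $k\ge1$.
\end{proposition}

\begin{proof}
The vector $P\nabla F_w(x)$ does not depend on $w\in\conv C$. Hence $h(x,d)=\ip{g(x)}d$ for $d\in V$, and $g^k=P\nabla F_w(x^k)$. All $d^k$ lie in $V$. So $\alpha_k^v=\alpha_k^h$, properties (P1) and (P2) are exact, $h(x^{k+1},p^k)=0$, and $h(x^k,v^{k+1})=t_kz_k$. The identities of Lemma \ref{lkey} are then exact as long as $g^{k+1}\ne0$.

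We have $z_0=0$, and $g^1=(I-\alpha_0A)g^0$ vanishes if and only if $\nu=1$. Suppose that $z_k\ge0$ and $T_k>0$. Then $\gamma_{k+1}=\gamma$ and $W_k\ge c$, so $z_{k+1}=\gamma W_kN_k>0$ and $T_{k+1}\ge cT_k>0$. Induction completes the proof.
\end{proof}

From now on $\nu\ge2$. We restrict $A$ to the span of the $\nu$ spectral components of $g^0$. This space contains all $g^k$ and $p^k$, and on it the eigenvalues $\lambda_i$ are simple. For $\zeta\in(0,\lambda_1)\cup(\lambda_\nu,\infty)$, put $R=(A-\zeta I)^{-1}$ and
\[
G_k=\ip{g^k}{Rg^k},\quad Q_k=\zeta\ip{p^k}{ARp^k},\quad X_k=-\zeta\ip{g^k}{Rp^k},\quad Y_k=-\zeta\ip{g^{k+1}}{Rp^k}.
\]
Both $G_k$ and $Q_k$ are positive if $\zeta<\lambda_1$ and negative if $\zeta>\lambda_\nu$.

Discriminants of such resolvent forms are the classical first integrals of the billiard in an ellipsoid \cite{MV}, and we borrow the idea from there. With damping, the discriminant is no longer conserved, but it keeps its sign.

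\begin{lemma}\label{lres}
For all $k\ge0$ the following statements hold.
\begin{enumerate}[\rm(i)]
\item $Y_k\ge c\gamma^kY_0\ge0$.
\item If $\zeta<\lambda_1$, then
\[
\sqrt{G_k}-\sqrt{G_{k+1}}\ge t_k\sqrt{Q_k},\qquad\sqrt{Q_{k+1}}-\gamma\sqrt{Q_k}\ge\frac{\zeta}{a_{k+1}^2}\sqrt{G_{k+1}} .
\]
\item If $\zeta>\lambda_\nu$, then
\[
\sqrt{|G_k|}+\sqrt{|G_{k+1}|}\le t_k\sqrt{|Q_k|},\qquad\sqrt{|Q_{k+1}|}+\gamma\sqrt{|Q_k|}\le\frac{\zeta}{a_{k+1}^2}\sqrt{|G_{k+1}|} .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Put $b=\zeta/a_{k+1}^2$. Substitute $g^k=g^{k+1}-t_kAp^k$ and $p^{k+1}=\gamma p^k-g^{k+1}/a_{k+1}^2$ into the definitions. Using $AR=I+\zeta R$, (P1) and $t_k\|p^k\|_A^2=1$, we find
\begin{align}
X_k&=Y_k+t_kQ_k,& G_k&=G_{k+1}+t_k(2Y_k+1)+t_k^2Q_k,\label{r1}\\
X_{k+1}&=\gamma Y_k+bG_{k+1},& Q_{k+1}&=\gamma^2Q_k+b(2\gamma Y_k+1)+b^2G_{k+1}.\label{r2}
\end{align}
Let $\Delta_k=X_k(X_k+1)-Q_kG_k$. Since $p^0=-g^0/a_0^2$, we have $\Delta_0=0$. By \eqref{r1} and \eqref{r2},
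\begin{align}
\Delta_k&=Y_k(Y_k+1)-Q_kG_{k+1},\label{d1}\\
\Delta_{k+1}&=\gamma Y_k(\gamma Y_k+1)-\gamma^2Q_kG_{k+1}=\gamma^2\Delta_k+\gamma cY_k.\label{d2}
\end{align}

We claim that $Y_k^2\le Q_kG_{k+1}$. If $\zeta<\lambda_1$, this follows from the Cauchy-Schwarz inequality for $R\succ0$ and from $\zeta R\preceq AR$. If $\zeta>\lambda_\nu$, write $Y_k=-\ip{g^{k+1}}{RAp^k}$, and use the Cauchy-Schwarz inequality for $-R\succ0$ together with $-A^2R\preceq-\zeta AR$.

Now \eqref{d1} gives $Y_k\ge\Delta_k$, and \eqref{d2} gives $\Delta_{k+1}\ge\gamma\Delta_k$. Thus $Y_k\ge\Delta_k\ge0$ for all $k$, and $Y_k\ge\gamma^{k-1}\Delta_1=c\gamma^kY_0$ for $k\ge1$. This proves (i). It also follows from \eqref{d1} that
\begin{equation}\label{half}
Y_k+\tfrac12\ge\sqrt{Q_kG_{k+1}},\qquad\gamma Y_k+\tfrac12\ge\gamma\sqrt{Q_kG_{k+1}} .
\end{equation}
Inserting \eqref{half} into the right-hand identities of \eqref{r1} and \eqref{r2} proves (ii).

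Let $\zeta>\lambda_\nu$. Since $X_k+1=-\ip{g^k}{RAp^k}$, the same Cauchy-Schwarz argument gives $(X_k+1)^2\le Q_kG_k\le X_k(X_k+1)$. Hence $X_k\le-1$ and $-(X_k+\frac12)\ge\sqrt{Q_kG_k}$. The left-hand identities of \eqref{r1} and \eqref{r2} read
\[
t_k|Q_k|=(Y_k+\tfrac12)-(X_k+\tfrac12),\qquad b|G_{k+1}|=(\gamma Y_k+\tfrac12)-(X_{k+1}+\tfrac12).
\]
Together with \eqref{half}, they prove (iii).
\end{proof}

\begin{theorem}\label{quad}
Assume \eqref{qp} and \eqref{inV}, and let $\nu\ge2$ and $\kappa=\lambda_\nu/\lambda_1$.
\begin{enumerate}[\rm(i)]
\item For all $k\ge1$ and $\delta\in(0,1)$,
\begin{equation}\label{bound}
\|v^k\|\le\sqrt{\frac\kappa\delta}\ \,r\Big(\frac{\kappa}{(1-\delta)^2}\Big)^{k-1}\,\|v^0\|.
\end{equation}
\item The limits \eqref{lims} hold with $\lambda_-=\lambda_1$ and $\lambda_+=\lambda_\nu$. In particular,
\[
\lim_{k\to\infty}\|v^{k+1}\|/\|v^k\|=r(\kappa).
\]
\end{enumerate}
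\end{theorem}

\begin{proof}
Since $z_k\ge0$, we have $a_k^2+a_{k+1}^2\le\|g^{k+1}-g^k\|^2=t_k^2\|Ap^k\|^2\le\lambda_\nu t_k$. Therefore
\begin{equation}\label{pb}
\|p^k\|_A^2=\frac1{t_k}\le\frac{\lambda_\nu}{a_{k+1}^2},\qquad\|p^0\|_A^2\ge\frac{\lambda_1}{a_0^2},\qquad a_1^2\le\kappa a_0^2 .
\end{equation}

(i) The case $k=1$ is contained in \eqref{pb}, so let $k\ge2$. Let $G_j,Q_j$ refer to $\zeta=(1-\delta)\lambda_1$. Let $\bar G_j,\bar Q_j$ be the absolute values of the same forms at $\bar\zeta=\lambda_\nu/(1-\delta)$. For $1\le j\le k-1$ put
\[
u_{1j}=\sqrt{\frac{G_{j+1}}{G_j}},\quad u_{2j}=\sqrt{\frac{Q_{j-1}}{Q_j}},\quad u_{3j}=\sqrt{\frac{\bar G_{j+1}}{\bar G_j}},\quad u_{4j}=\sqrt{\frac{\bar Q_{j-1}}{\bar Q_j}} .
\]
In each of parts (ii) and (iii) of Lemma \ref{lres}, multiply the first inequality at index $j$ by the second at index $j-1$. This gives
\[
(1-u_{1j})(1-\gamma u_{2j})\ge\zeta\alpha_j,\qquad(1+u_{3j})(1+\gamma u_{4j})\le\bar\zeta\alpha_j,
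\]
with all factors positive. Let $u_i$ be the geometric mean of $u_{ij}$ over $j$, and let $u=\min_iu_i<1$. The function $s\mapsto\log(1-\exp s)$ is concave and $s\mapsto\log(1+\exp s)$ is convex. So Jensen's inequality gives
\[
(1+u)(1+\gamma u)\le(1+u_3)(1+\gamma u_4)\le\frac{\bar\zeta}{\zeta}(1-u_1)(1-\gamma u_2)\le\frac{\bar\zeta}{\zeta}(1-u)(1-\gamma u).
\]
That is, $u\le r(\bar\zeta/\zeta)=r(\kappa/(1-\delta)^2)$.

The products telescope, so the four numbers $u_i^{2(k-1)}$ are $G_k/G_1$, $Q_0/Q_{k-1}$, $\bar G_k/\bar G_1$ and $\bar Q_0/\bar Q_{k-1}$. By the spectral theorem, \eqref{pb} and Lemma \ref{lres}(ii),
\begin{align*}
G_k&\ge\frac{a_k^2}{\lambda_\nu},& G_1&\le G_0\le\frac{a_0^2}{\delta\lambda_1},& Q_0&\ge\frac\zeta{a_0^2},& Q_{k-1}&\le\frac{\zeta\kappa}{\delta a_k^2},\\
\bar G_k&\ge\frac{a_k^2}{\bar\zeta},&\bar G_1&\le\frac{\kappa a_0^2}{\delta\bar\zeta},&\bar Q_0&\ge\frac{\lambda_1}{a_0^2},&\bar Q_{k-1}&\le\frac{\lambda_\nu}{\delta a_k^2}.
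\end{align*}
Each of the four ratios is thus at least $(\delta/\kappa)a_k^2/a_0^2$. Hence $a_k\le\sqrt{\kappa/\delta}\;u^{k-1}a_0$, which proves \eqref{bound}.

(ii) By Proposition \ref{pq}, $\Lambda_1>0$ and \eqref{lyap} holds for all $k\ge1$ with no error term. So $\Lambda_k\ge\Lambda_1$, and Steps 2 and 3 in the proof of Theorem \ref{main} apply. They give \eqref{lims} and \eqref{eig} for two of the $\lambda_i$, say $\lambda_-<\lambda_+$.

Suppose that $\lambda\in\{\lambda_1,\lambda_\nu\}$ lies outside $[\lambda_-,\lambda_+]$. Let $\xi$ be a unit eigenvector for $\lambda$, and put $\phi_k=\ip{g^k}\xi$. Multiply Lemma \ref{lres}(i) by $|\lambda-\zeta|$ and let $\zeta\to\lambda$ from outside $[\lambda_1,\lambda_\nu]$. We obtain
\[
|\phi_{k+1}\ip{p^k}\xi|\ge c\gamma^k|\phi_1\ip{p^0}\xi| .
\]
The right side is positive. Indeed, $\phi_0\ne0$ and $\phi_1=(1-\alpha_0\lambda)\phi_0$, where the Rayleigh quotient $1/\alpha_0$ lies strictly between $\lambda_1$ and $\lambda_\nu$. By \eqref{pb}, $\|p^k\|\le\sqrt\kappa/a_{k+1}$. Hence there is $c_1>0$ with
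\begin{equation}\label{sand}
c_1\gamma^ka_k\le|\phi_k|\le a_k\qquad(k\ge1).
\end{equation}
On the other hand, by \eqref{three}, now without error term, $\phi_k$ satisfies a recurrence with limiting characteristic polynomial
\[
X^2-(1+\gamma r^2-\alpha\lambda)X+\gamma r^2 .
\]
By \eqref{eig} and the choice of $\lambda$, we have $|1+\gamma r^2-\alpha\lambda|>(1+\gamma)r$. So one root has modulus greater than $r$ and the other has modulus less than $\gamma r$. By Lemma \ref{lpo}, $|\phi_k|^{1/k}$ converges to one of these two moduli. Since $a_k^{1/k}\to r$, this contradicts \eqref{sand}.
\end{proof}

\begin{remark}
Take $\delta=1/2$ in \eqref{bound} and use \eqref{rb}. Then $\|v^k\|\le\varepsilon\|v^0\|$ as soon as
\[
k\ge1+(2\sqrt\kappa+4c\kappa)\log\big(\sqrt{2\kappa}/\varepsilon\big).
\]
By Theorem \ref{quad}(ii) and \eqref{rb}, every run with $\kappa\ge2$ needs at least a universal constant times $(\sqrt\kappa+c\kappa)\log(1/\varepsilon)$ iterations as $\varepsilon\to0$. The method therefore keeps the conjugate gradient order $\sqrt\kappa$ if and only if $c=O(1/\sqrt\kappa)$. For fixed $\mu$ and large $\kappa$, its gain over the worst-case factor of steepest descent is $(\mu+2)/(\mu-2)$. This equals $11$ for the value $\mu=2.4$ used in \cite{BCL}.
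\end{remark}

\section{Conclusion}

With exact line searches, the speed of the MPRP method is governed by equation \eqref{rate}, which joins the rate of steepest descent to that of conjugate gradients. On quadratics the sufficient descent constant $c$ costs a term of order $c\kappa$ in the number of iterations per digit, both in the worst case and asymptotically on each run. For nonquadratic problems the possible rates form a finite set determined by the reduced Hessian, although we have not determined which of them a given run selects. Our results do not cover nonregular limits, a large curvature mismatch, or arbitrary Wolfe stepsizes.

\end{document}
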